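\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
Sharp Quasi-Optimality and Optimal Weights for Soft Bellman Residual Minimization with Weighted $L_p$-Norm
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Under function approximation, a basic question about Bellman residual minimization is how far its error can exceed that of the best approximation. For the soft residual in a weighted $L_p$-norm, Yang, Lim and Lee bounded the ratio by $(1+\gamma_{p,w})/(1-\gamma_{p,w})$, provided that an effective contraction rate $\gamma_{p,w}$ is below one. This condition forces $p$ to grow with the number of states. We remove it, lower the bound to $(1+\gamma_{p,w})(1+\gamma_{p,w}/(1-\gamma))$, and prove that no smaller function of $\gamma_{p,w}$ and the discount factor $\gamma$ is valid. We then determine, up to absolute constants, the worst-case ratio when the weights are chosen optimally for the transition kernel. With $S$ states and $A$ actions, it is bounded in $S$ above the critical exponent $p_c=\ln A/\ln(1/\gamma)$, has order $\ln S$ at $p_c$, and has order $S^{1/p-1/p_c}$ below $p_c$. Weights fixed in advance give order at least $S^{2/p}$. The optimal order is attained by weights that can be sampled with short rollouts of the uniform policy.
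\end{abstract}

\section{INTRODUCTION}

Large Markov decision processes (MDPs) are usually solved within a restricted class of value functions. Bellman residual minimization (BRM) selects the member of the class that comes closest to satisfying the Bellman equation~\cite{baird}. Since the quantity of interest is the distance to the solution, the method is justified by a quasi-optimality bound, which compares its error with the smallest error available in the class. Yang, Lim and Lee~\cite{yll} proved such a bound for soft Bellman residual minimization in a weighted $L_p$-norm (PSBRM). Their main theorem states that, with $n$ state-action pairs and weights $w$,
\begin{equation}
\label{eq:old}
\|Q_{\theta_p^*}-Q_\lambda^*\|_{p,w}\le\frac{1+\gamma_{p,w}}{1-\gamma_{p,w}}\min_\theta\|Q_\theta-Q_\lambda^*\|_{p,w}
\qquad\text{if}\quad
\gamma_{p,w}:=\gamma\Bigl(\frac{n\,w_{\max}}{w_{\min}}\Bigr)^{1/p}<1 .
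\end{equation}
The hypothesis requires $p>\ln n/\ln(1/\gamma)$. For a fixed exponent, therefore, \eqref{eq:old} says nothing about large problems. It also favors uniform weights, whatever the dynamics.

In this paper, we replace one-step contraction by estimates on the resolvents of the policy transition matrices, and we prove matching lower bounds. Quasi-optimality turns out to hold for every $p$. More significantly, suitable weights reduce the coefficient by a power of the number of states. They remove its dependence on the number of states exactly when $p>\ln|\mathcal A|/\ln(1/\gamma)$, so the threshold is set by the number of actions alone.

\subsection{Related Works}

The closest works are~\cite{yll} and the study of control BRM by Lee and Yang~\cite{ly}, whose estimates give the coefficient $(1+\gamma)n/(1-\gamma)$ in the unweighted $L_2$-norm. Munos~\cite{munos} passed from residuals to errors in $L_p$-norms through Jensen's inequality and concentrability coefficients. Our upper bounds use this technique, and the one for prescribed weights is a routine application of it. The new part in that setting is the proof that the resulting coefficient is asymptotically exact. For policy evaluation in $L_2$, Yu and Bertsekas~\cite{yb} and Scherrer~\cite{scherrer} obtained tight feature-dependent bounds, and the oblique projection viewpoint of~\cite{scherrer} motivates Lemma~\ref{lem:linear} below. Amortila, Jiang and Szepesv\'ari~\cite{ajs} studied optimal approximation factors for off-policy evaluation under a given distribution.

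A second line of work concerns the choice of weights. The stationary distribution of a policy makes its evaluation operator contractive~\cite{tvr}, and van der Laan and Kallus~\cite{vk} use occupancy weights to obtain local contraction in soft control. The threshold $\gamma^2|\mathcal A|=1$, which is our critical point for $p=2$, appears in Chen et al.~\cite{chen} as a limit on the feasibility of a sufficient condition for the stability of Q-learning. Dominating all policies by the uniform one at a cost of $|\mathcal A|$ per step is a standard device~\cite{kmn}, and optimizing concentrability over distributions is the idea behind coverability~\cite{xie}. In our problem, the same weights measure both the residual and the error, and they must serve all policies at once. To our knowledge, the best coefficient attainable in this way has not been determined before.

\subsection{Contributions}

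First, we strengthen~\eqref{eq:old} to a bound that holds for all $p$ and $w$ and has a strictly smaller coefficient (Theorem~\ref{thm:upper}). We show that this coefficient is exact up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $p$ and $w$ (Theorem~\ref{thm:sharp}). Next, we prove our main result: with the best weights for each kernel, the worst-case coefficient equals
\[
\bigl(1+\gamma|\mathcal A|^{1/p}\bigr)\sum_{t=0}^\infty\gamma^t\min\{|\mathcal A|^t,n\}^{1/p}
\]
up to absolute constants, for all values of the parameters (Theorem~\ref{thm:minimax}). This yields the critical exponent (Corollary~\ref{cor:phase}), and the growth rates in the number of states do not improve if the weights may also depend on the reward (Proposition~\ref{prop:reward}). Finally, we give a procedure for sampling from the weights. The lower bounds concern the actual error of PSBRM and use at most two linear features. As in~\eqref{eq:old}, all statements are about global minimizers.

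\section{PRELIMINARIES}

\subsection{Notation}

We write $e_j$ for the $j$-th standard basis vector and $\one$ for the all-ones vector. Inequalities between vectors or matrices, as well as absolute values and powers of vectors, are entrywise. A \emph{weight vector} is a probability vector $w\in\R^n$ with positive entries, and $w(D):=\sum_{i\in D}w_i$. For $p\in(1,\infty)$, the $L_{p,w}$-norm is $\|x\|_{p,w}:=(w^\top|x|^p)^{1/p}$. When $w$ is clear, $\|\cdot\|$ stands for this norm and for the matrix norm that it induces. The approximation is $Q_\theta=\Phi\theta$, where $\Phi\in\R^{n\times d}$ has full column rank.

\subsection{Markov decision process}

The MDP has $S=|\mathcal S|\ge1$ states, $A=|\mathcal A|\ge2$ actions, and discount factor $\gamma\in(0,1)$. We put $n=SA$. The transition kernel is a stochastic matrix $P\in\R^{n\times S}$, and the reward is a vector $R\in\R^n$. A stationary policy $\pi$, possibly randomized, defines
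\[
M_\pi\bigl((s,a),(s',a')\bigr):=P(s'|s,a)\pi(a'|s'),\qquad T_\pi:=I_n-\gamma M_\pi .
\]
We call $T_\pi^{-1}=\sum_{t\ge0}\gamma^tM_\pi^t$ the resolvent, and we write $U$ for the matrix $M_\pi$ of the uniform policy. The upper bounds need no ergodicity assumption. Each kernel in the lower bounds has a single, aperiodic recurrent class under every policy with full support.

\subsection{Definitions and lemmas}

For a temperature $\lambda>0$, the soft Bellman operator and the Boltzmann policy are given by
\[
F_\lambda Q:=R+\gamma PV_Q,\qquad V_Q(s):=\lambda\ln\sum_{a}e^{Q(s,a)/\lambda},\qquad \pi_Q(a|s):=e^{(Q(s,a)-V_Q(s))/\lambda}.
\]
The operator $F_0$ is obtained by using $\max_aQ(s,a)$ in place of $V_Q(s)$. Both operators are $\gamma$-contractions in $L_\infty$~\cite{geist}, and their fixed points are denoted by $Q_\lambda^*$ and $Q_0^*$. We will use the standard estimates
\begin{equation}
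\label{eq:softhard}
0\le F_\lambda Q-F_0Q\le(\gamma\lambda\ln A)\one,\qquad \|Q_\lambda^*-Q_0^*\|_\infty\le\frac{\gamma\lambda\ln A}{1-\gamma}.
\end{equation}
Any vector $Q$ equals $Q_\lambda^*$ for some reward, namely $R=Q-\gamma PV_Q$.

\begin{definition}[Quasi-Optimality Coefficient]
A \emph{PSBRM solution}~\cite{yll} is a minimizer $\theta_p^*$ of $\|F_\lambda Q_\theta-Q_\theta\|_{p,w}$. We denote by $C(P,w)$ the least constant such that
\[
\|Q_{\theta_p^*}-Q_\lambda^*\|_{p,w}\le C(P,w)\min_{\theta\in\R^d}\|Q_\theta-Q_\lambda^*\|_{p,w}
\]
for every reward, every feature matrix, and every PSBRM solution.
\end{definition}

Clearly $C(P,w)\ge1$. Multiplying $R$, $\lambda$ and $\theta$ by a common positive number multiplies all residuals and errors by that number. Hence $C(P,w)$ does not depend on $\lambda$.

\begin{lemma}
\label{lem:mean}
For $Q\in\R^n$, the policy $\pi:=\int_0^1\pi_{Q_\lambda^*+t(Q-Q_\lambda^*)}\,dt$ satisfies
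\[
F_\lambda Q-Q=-T_\pi(Q-Q_\lambda^*).
\]
\end{lemma}

\begin{proof}
The Jacobian of $F_\lambda$ at $Q$ is $\gamma M_{\pi_Q}$, and $M_\pi$ is linear in $\pi$. Integration along the segment gives $F_\lambda Q-Q_\lambda^*=\gamma M_\pi(Q-Q_\lambda^*)$.
\end{proof}

\section{Resolvent analysis for soft Bellman operator in $L_{p,w}$-norm}

By Lemma~\ref{lem:mean}, the residual and the error are comparable as soon as $T_\pi$ and $T_\pi^{-1}$ are bounded uniformly in $\pi$. In this section, we establish such bounds, first for prescribed weights and then for weights built from the kernel.

\begin{proposition}
\label{prop:any}
Let $\rho>0$ satisfy $P(s'|s,a)\le\rho^pw(s',a')$ for all $s,a,s',a'$. This always holds for $\rho=\rho_w:=w_{\min}^{-1/p}$. Then, for every policy $\pi$,
\[
\|T_\pi\|_{p,w}\le1+\gamma\rho,\qquad\|T_\pi^{-1}\|_{p,w}\le1+\frac{\gamma\rho}{1-\gamma}.
\]
\end{proposition}

\begin{proof}
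We have $M_\pi\le\rho^p\one w^\top$. Multiplying on the left by a stochastic matrix gives $M_\pi^t\le\rho^p\one w^\top$ for all $t\ge1$. By Jensen's inequality, $|M_\pi^tx|^p\le M_\pi^t|x|^p\le\rho^p\|x\|^p\one$. Thus $\|M_\pi^t\|\le\rho$, and both claims follow from the triangle inequality.
\end{proof}

The factor $\rho$ is incurred once for each power $M_\pi^t$, whereas a contraction argument incurs it $t$ times. To reduce the factor itself, we adapt the weights to the dynamics. Throughout the paper, let
\[
r:=\gamma A^{1/p},\qquad h:=\lfloor\log_An\rfloor\ge1,\qquad c_t:=\gamma^t\min\{A^t,n\}^{1/p},
\]
\[
Z:=\sum_{t\ge0}c_t=Z_0+Z_1,\qquad Z_0:=\sum_{t=0}^hr^t,\qquad Z_1:=\frac{\gamma^{h+1}n^{1/p}}{1-\gamma}.
\]

\begin{definition}[Balanced Weights]
\label{def:balanced}
Let $B_t:=U^t$ for $1\le t\le h$ and $B_t:=\frac1n\one\one^\top$ for $t>h$, and form the stochastic matrix $B:=\frac1{Z-1}\sum_{t\ge1}c_tB_t$. Given any weight vector $\mu$, the \emph{balanced weights} are
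\[
w^\top:=\frac13\sum_{k\ge0}\Bigl(\frac23\Bigr)^k\mu^\top\Bigl(\frac{U+B}2\Bigr)^k .
\]
\end{definition}

This $w$ is a weight vector, and it satisfies
\begin{equation}
\label{eq:balance}
3w^\top=\mu^\top+w^\top U+w^\top B .
\end{equation}

\begin{proposition}
\label{prop:balanced}
For the balanced weights and every policy $\pi$,
\[
\|T_\pi\|_{p,w}\le1+3^{1/p}r,\qquad\|T_\pi^{-1}\|_{p,w}\le1+3^{1/p}(Z-1).
\]
\end{proposition}

\begin{proof}
Since $M_\pi\le AU$ and $M_\pi^t\le\one\one^\top$, we have $M_\pi^t\le\min\{A^t,n\}B_t$ for $t\ge1$. Jensen's inequality gives
\[
\gamma^t|M_\pi^tx|\le c_t(B_t|x|^p)^{1/p}.
\]
For $t=1$, the bound $w^\top U\le3w^\top$ from~\eqref{eq:balance} yields $\gamma\|M_\pi\|\le3^{1/p}r$, which proves the first claim. Next, by concavity of $u\mapsto u^{1/p}$,
\[
|T_\pi^{-1}x-x|\le\sum_{t\ge1}c_t(B_t|x|^p)^{1/p}\le(Z-1)(B|x|^p)^{1/p}.
\]
Since $w^\top B\le3w^\top$, the right-hand side has norm at most $3^{1/p}(Z-1)\|x\|$.
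\end{proof}

Thus $w$ need not control the powers of $U$ separately. It is enough that $w$ is nearly invariant under the single mixture $B$, which weights each time step by its contribution to the resolvent.

\section{Quasi-optimality of PSBRM in $L_{p,w}$}

\subsection{Error analysis without contraction}

We now turn the resolvent estimates into error bounds. Let
\[
K(\rho):=(1+\gamma\rho)\Bigl(1+\frac{\gamma\rho}{1-\gamma}\Bigr).
\]

\begin{theorem}
\label{thm:upper}
For every $p\in(1,\infty)$ and every kernel $P$, PSBRM solutions exist, and the following hold.
\begin{enumerate}
\item For every $w$ and every $\rho$ as in Proposition~\ref{prop:any}, $C(P,w)\le K(\rho)$. In particular,
\begin{equation}
\label{eq:new}
C(P,w)\le K(\rho_w)\le(1+\gamma_{p,w})\Bigl(1+\frac{\gamma_{p,w}}{1-\gamma}\Bigr).
\end{equation}
\item For the balanced weights, $C(P,w)\le9^{1/p}(1+r)Z$.
\end{enumerate}
\end{theorem}

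\begin{proof}
Let $L_+:=\sup_\pi\|T_\pi\|$ and $L_-:=\sup_\pi\|T_\pi^{-1}\|$. Lemma~\ref{lem:mean} gives
\[
L_-^{-1}\|Q-Q_\lambda^*\|\le\|F_\lambda Q-Q\|\le L_+\|Q-Q_\lambda^*\|.
\]
The objective is therefore coercive in $\theta$, and it is continuous, so it has a minimizer. For any $\theta$,
\[
\|Q_{\theta_p^*}-Q_\lambda^*\|\le L_-\|F_\lambda Q_{\theta_p^*}-Q_{\theta_p^*}\|\le L_-\|F_\lambda Q_\theta-Q_\theta\|\le L_-L_+\|Q_\theta-Q_\lambda^*\|.
\]
It remains to apply Propositions~\ref{prop:any} and~\ref{prop:balanced}, and to note that $\gamma\rho_w\le\gamma_{p,w}$ because $nw_{\max}\ge1$.
\end{proof}

The coefficient in~\eqref{eq:old} equals $(1+\gamma_{p,w})(1+\gamma_{p,w}/(1-\gamma_{p,w}))$. Since $\gamma_{p,w}>\gamma$, the coefficient in~\eqref{eq:new} is strictly smaller whenever~\eqref{eq:old} applies. In the second part, both errors are measured with the balanced weights. These satisfy $w\ge\mu/3$, so the bound also controls the error of PSBRM under any chosen $\mu$, at the cost of a factor $3^{1/p}$. The proof applies equally to a residual minimizer over a nonlinear class.

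\subsection{Lower bound by the condition number}

Next, we show that a poorly conditioned $T_\pi$ produces a large error for some reward and some linear features.

\begin{lemma}
\label{lem:linear}
Let $T=T_\pi$ for a policy $\pi$, let $y,z\in\R^n$ be nonzero, and define the linear functional
\[
\ell_z(v):=\sum_iw_i\operatorname{sgn}\bigl((Tz)_i\bigr)\,|(Tz)_i|^{p-1}(Tv)_i .
\]
Then
\[
C(P,w)\ge\frac{\|z\|}{\|y\|}\cdot\frac{|\ell_z(y)|}{\|Tz\|^p}.
\]
\end{lemma}

\begin{proof}
The function $v\mapsto\|Tv\|^p$ is strictly convex, and its derivative at $z$ is $p\ell_z$. In particular, $\ell_{z+s\one}(\one)$ vanishes for at most one $s\in\R$. The claimed bound is continuous in $(\pi,z)$, so we may assume that $\pi$ has full support and that $\ell_z(\one)\ne0$. We may also assume $\ell_z(y)\ne0$, and rescale $y$ so that $\ell_z(y)=\ell_z(z)=\|Tz\|^p$. The claim becomes $\|z\|\le C(P,w)\|y\|$, which is trivial if $y=z$.

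Otherwise, let $\bar Q(s,a):=\lambda\ln\pi(a|s)+b$, with $b$ chosen so that $\ell_z(\bar Q)=0$. Then $\pi_{\bar Q}=\pi$. Take the feature space $H:=\operatorname{span}\{\bar Q,z-y\}$. Since $\ell_z$ vanishes on $H$, the point $z$ is the unique minimizer of $\|Tv\|$ over $v\in z+H$.

For $\tau>0$, choose the reward for which $Q_\lambda^*=\bar Q-\tau z$. The errors of the elements of $H$ then form the set $\tau(z+H)$, which contains $\tau y$. Hence a PSBRM solution has error $\tau z_\tau$ with
\[
z_\tau\in z+H,\qquad\|z_\tau\|\le C(P,w)\|y\|.
\]
Its residual norm is at most that of $\bar Q\in H$, whose error is $\tau z$. By Lemma~\ref{lem:mean},
\[
\|T_{\pi_\tau}z_\tau\|\le\|T_{\pi'_\tau}z\|,
\]
where $\pi_\tau$ and $\pi'_\tau$ are averages of Boltzmann policies over two segments. The vectors $z_\tau$ are bounded, since $C(P,w)$ is finite. Thus both segments shrink to $\bar Q$ as $\tau\to0$, and $\pi_\tau,\pi'_\tau\to\pi$. Any limit point $z_0\in z+H$ of $z_\tau$ satisfies $\|Tz_0\|\le\|Tz\|$. Therefore $z_0=z$, and $\|z\|\le C(P,w)\|y\|$.
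\end{proof}

\begin{corollary}
\label{cor:cond}
For every policy $\pi$,
\[
C(P,w)\ge\frac1{18}\bigl(1+\gamma\|M_\pi\|\bigr)\|T_\pi^{-1}\|.
\]
\end{corollary}

\begin{proof}
Let $T=T_\pi$ and $\kappa=\|T\|\|T^{-1}\|$. Choose $x,y$ with $\|Tx\|=\|Ty\|=1$, $\|x\|=\|T^{-1}\|$ and $\|y\|=1/\|T\|$. By convexity, the sign of $x$ can be chosen so that $z:=y+x/2$ has $\|Tz\|\ge1$. H\"older's inequality gives $|\ell_z(x)|\le\|Tz\|^{p-1}\le\|Tz\|^p$, and hence
\[
\ell_z(y)=\|Tz\|^p-\tfrac12\ell_z(x)\ge\tfrac12\|Tz\|^p .
\]
Moreover, $\|z\|/\|y\|\ge\kappa/2-1$. Lemma~\ref{lem:linear} now yields $\kappa\le4C(P,w)+2\le6C(P,w)$. Finally, $M_\pi$ has rank at most $S<n$, so $T$ fixes a nonzero vector and $\|T\|\ge1$. Consequently, $1+\gamma\|M_\pi\|\le2+\|T\|\le3\|T\|$.
\end{proof}

\section{Sharpness and Limiting Analysis of PSBRM}

\subsection{Exactness of the coefficient for prescribed weights}

We first show that the bound $K(\rho_w)$ is sharp for every weight vector.

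\begin{theorem}
\label{thm:sharp}
Given $w$, let $j=(s_0,a_0)$ be a pair of least weight, and let $P_w$ be the kernel that sends every pair to $s_0$. Then
\[
\tfrac1{36}K(\rho_w)\le C(P_w,w)\le K(\rho_w).
\]
Moreover, for fixed $\gamma$, the ratio $C(P_w,w)/K(\rho_w)$ tends to $1$ as $n\to\infty$, uniformly in $p\in(1,\infty)$ and in $w$.
\end{theorem}

\begin{proof}
Write $C=C(P_w,w)$, and let $\pi$ select $a_0$ at $s_0$. Then
\[
M_\pi=\one e_j^\top,\qquad T_\pi^{-1}=I_n+\frac\gamma{1-\gamma}\one e_j^\top .
\]
Testing on $e_j$ gives $\|M_\pi\|\ge\rho_w$ and $\|T_\pi^{-1}\|\ge\max\{1,\gamma\rho_w/(1-\gamma)\}$. The first claim follows from Corollary~\ref{cor:cond} and Theorem~\ref{thm:upper}.

For the second claim, let $\varepsilon:=w_j\le1/n$ and $\sigma:=((1-\varepsilon)/\varepsilon)^{1/p}$. Since $K(\sigma)\ge(1-1/n)^2K(\rho_w)$, it suffices to compare $C$ with $K(\sigma)$. We use two constructions.

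\emph{Large $p$.} Let $u:=p^{-1/(p-1)}\in(0,1)$ and $\one':=\one-e_j$, and take
\[
z:=T_\pi^{-1}(u\sigma e_j+\one'),\qquad y:=-\sigma e_j+\one'.
\]
Then $\|y\|^p=2(1-\varepsilon)$, and every entry of $z$ other than the $j$-th equals $1+\gamma u\sigma/(1-\gamma)$. Also, $T_\pi y=-(1-\gamma)\sigma e_j+(1+\gamma\sigma)\one'$. Using $\varepsilon\sigma^p=1-\varepsilon$ and $u^{p-1}=1/p$, we obtain
\[
\frac{\ell_z(y)}{\|T_\pi z\|^p}=\frac{1+\gamma\sigma-(1-\gamma)u^{p-1}}{1+u^p}\ge\frac{p-1}{p+1}(1+\gamma\sigma).
\]
Lemma~\ref{lem:linear} gives
\begin{equation}
\label{eq:largep}
C\ge2^{-1/p}\,p^{-1/(p-1)}\,\frac{p-1}{p+1}\,K(\sigma).
\end{equation}

\emph{Large $\sigma$.} This construction uses the nonlinearity of the operator. Suppose that $\gamma\sigma>2$, fix $X\in(1,\gamma\sigma-1)$, and take the single feature and the reward
\[
\phi:=e_j+\frac\gamma{1-\gamma}\one,\qquad R:=Xe_j-\gamma\one .
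\]
Since $A\ge2$, we have $\max_a\theta\phi(s_0,a)=\gamma\theta/(1-\gamma)+\max\{\theta,0\}$. Direct substitution gives
\[
F_0(\theta\phi)-\theta\phi=(X-\theta)e_j+\gamma\bigl(\max\{-\theta,0\}-1\bigr)\one,\qquad Q_0^*=(X-1)\phi+e_j .
\]
The norm of this residual is at least $\gamma(1-\varepsilon)^{1/p}$ for all $\theta\ge0$. At $\theta=-1$, it equals $(X+1)\varepsilon^{1/p}$, which is strictly smaller. By~\eqref{eq:softhard}, every PSBRM solution is therefore negative when $\lambda$ is small. On the other hand,
\[
\inf_{\theta<0}\|\theta\phi-Q_0^*\|\ge\frac{\gamma(X-1)}{1-\gamma}(1-\varepsilon)^{1/p},\qquad\|(X-1)\phi-Q_0^*\|=\varepsilon^{1/p}.
\]
Recall that $C$ does not depend on $\lambda$. Letting $\lambda\to0$ and then $X\to\gamma\sigma-1$, we conclude that
\begin{equation}
\label{eq:smallp}
C\ge\frac{\gamma\sigma(\gamma\sigma-2)}{1-\gamma}\ge\frac{\gamma\sigma(\gamma\sigma-2)}{(1+\gamma\sigma)^2}K(\sigma).
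\end{equation}

If $p\ge\sqrt{\ln n}$, we use~\eqref{eq:largep}. Otherwise $\sigma\ge\frac12\exp(\sqrt{\ln n})$, and we use~\eqref{eq:smallp}. In both cases, the factor multiplying $K(\sigma)$ tends to $1$ uniformly.
\end{proof}

In particular, fix $\rho>1$ and take uniform weights with $p=\ln n/\ln\rho$. Then $\gamma_{p,w}=\gamma\rho$ for every $n$, while $C(P_w,w)\to K(\rho)$. Hence the right-hand side of~\eqref{eq:new} is the smallest valid function of $\gamma$ and $\gamma_{p,w}$. Moreover, since $\rho_w\ge n^{1/p}$, weights chosen without reference to the kernel always have a worst-case coefficient of order at least $n^{2/p}$ for fixed $\gamma$.

\subsection{Optimal weights and the critical exponent}

We now allow the weights to depend on the kernel, and study
\[
C^*(S,A,\gamma,p):=\sup_P\inf_wC(P,w).
\]
A lower bound requires kernels that are difficult for all weights. We use one kernel in which many paths merge quickly, and another in which the process can remain at a pair of small weight.

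For the first kernel, number the states and actions from $0$ and identify $(s,a)$ with $i=As+a\in\{0,\dots,n-1\}$. The kernel $P_{\mathrm{dB}}$ sends the pair $i$ to the state $i\bmod S$. The pairs that can follow $i$ are then $(Ai+a')\bmod n$ for $0\le a'<A$, which is the generalized de Bruijn digraph~\cite{imase}. We call a deterministic policy $\pi$ \emph{optimal for $x\in\R^n$} if it is greedy for the fixed point $z$ of $F_0$ with reward $x$. In that case $z=T_\pi^{-1}x$. If $x\ge0$, then $z_i$ is at least the discounted sum of $x$ along any finite walk starting at $i$.

\begin{lemma}
\label{lem:debruijn}
For $P=P_{\mathrm{dB}}$ and every $w$, the following hold.
\begin{enumerate}
\item If $j$ has least weight and $\pi$ is optimal for $e_j$, then $\|M_\pi\|\ge A^{1/p}$ and $\|T_\pi^{-1}\|\ge(1-\gamma)Z_1$.
\item There exist a nonzero $x\ge0$ and a policy $\pi$ optimal for $x$ such that
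\[
\|T_\pi^{-1}x\|\ge\frac{Z_0}{16}\|x\|,\qquad1+\gamma\|M_\pi\|\ge\frac{1+r}3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The walks of length $l$ from $i$ end at $(A^li+b)\bmod n$, with one walk for each $0\le b<A^l$. These endpoints are distinct when $l\le h$, and they include all pairs when $l=h+1$. Let $D_l(j)$ be the set of pairs from which a walk of length exactly $l$ ends at $j$. Then
\begin{equation}
\label{eq:levels}
(w^\top U^l)_j=A^{-l}w(D_l(j)),\qquad0\le l\le h.
\end{equation}
Each state is entered from exactly $A$ pairs. Thus $|D_1(j)|=A$, and $U$ is doubly stochastic.

For the first claim, let $z=T_\pi^{-1}e_j=e_j+\gamma M_\pi z$. Every $i\ne j$ has $z_i\le\gamma\|z\|_\infty$, so $z_j$ is the unique largest entry and $\pi$ selects $j$ at its state. Hence $M_\pi e_j$ is the indicator of $D_1(j)$, and $\|M_\pi\|^p\ge w(D_1(j))/w_j\ge A$. Furthermore, $z\ge\gamma^{h+1}\one$ and $\|e_j\|\le n^{-1/p}$, which gives the bound on $\|T_\pi^{-1}\|$.

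For the second claim, set
\[
\xi:=\min\{r,1/r\},\qquad G:=\sum_{t=0}^h\xi^t,\qquad m:=\lceil G/4\rceil,
\]
so that $Z_0=G\max\{1,r^h\}$. We have $2(m-1)<G/2\le(h+1)/2\le h$. Since $G(1-\xi)\le1$, Bernoulli's inequality gives $\xi^{2(m-1)}\ge1/2$. Let $k:=m-1$ if $r\le1$, and $k:=h-m+1$ if $r>1$. Then $k\ge m-1$, and both windows
\[
W:=\{0,\dots,m-1\},\qquad W':=\{k,\dots,k+m-1\}
\]
lie in $\{0,\dots,h\}$. In both cases,
\begin{equation}
\label{eq:windows}
\frac{\min_{l\in W'}r^l}{\max_{l\in W}r^l}=\xi^{2(m-1)}\max\{1,r^h\}\ge\frac12\max\{1,r^h\}.
\end{equation}

Define the smoothed weights $v^\top:=w^\top\sum_{l\in W}U^l$. Choose $j$ to minimize $v_j$, and abbreviate $D_l=D_l(j)$. The columns of $U^k$ sum to one, so $(v^\top U^k)_j\ge v_j$. By~\eqref{eq:levels}, this reads
\begin{equation}
\label{eq:mass}
\sum_{l\in W'}A^{-l}w(D_l)\ge\sum_{l\in W}A^{-l}w(D_l)=v_j .
\end{equation}
Let $x_i:=\max\{\gamma^l:l\in W,\ i\in D_l\}$, with $x_i:=0$ if there is no such $l$. In particular, $x_j=1$. Since $\gamma^{pl}=r^{pl}A^{-l}$,
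\begin{equation}
\label{eq:xnorm}
\|x\|^p\le\sum_{l\in W}\gamma^{pl}w(D_l)\le v_j\max_{l\in W}r^{pl}.
\end{equation}

Let $\pi$ be optimal for $x$, and put $z=T_\pi^{-1}x$. If $l\in W'$ and $i\in D_l$, there is a walk $i=i_0,\dots,i_l=j$. For each $t\in W$, we have $t\le l$ and $i_{l-t}\in D_t$. Hence
\[
z_i\ge\sum_{t\in W}\gamma^{l-t}\gamma^t=m\gamma^l .
\]
Apply this with the smallest $l\in W'$ such that $i\in D_l$, if there is one. A sum of distinct powers of $1/A$ is at most twice its largest term. Therefore, for every $i$,
\[
z_i^p\ge\frac{m^p}2\Bigl(\min_{l\in W'}r^{pl}\Bigr)\sum_{l\in W':\,i\in D_l}A^{-l}.
\]
Summing against $w$ and using~\eqref{eq:mass}, we get $\|z\|^p\ge\frac12m^pv_j\min_{l\in W'}r^{pl}$. Together with~\eqref{eq:windows} and~\eqref{eq:xnorm}, this yields
\[
\frac{\|z\|}{\|x\|}\ge2^{-1/p}\cdot\frac G4\cdot\frac12\max\{1,r^h\}\ge\frac{Z_0}{16}.
\]

It remains to bound $M_\pi$. If $m=1$, then $v=w$ and $x=e_j$, so the first claim gives $\gamma\|M_\pi\|\ge r$. If $m\ge2$, then $G>4$, which forces $\xi>3/4$ and $r<4/3$. In that case $(1+r)/3\le1$.
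\end{proof}

The second kernel $P_{\mathrm{tree}}$ has states $0,\dots,S-1$ and actions $1,\dots,A$. A state $s$ is a \emph{leaf} if $As+1\ge S$. At any other state, action $a$ leads to $As+a$ if this number is less than $S$, and to the root $0$ otherwise. At a leaf, action $1$ leads to the root and the other $A-1$ actions keep the state unchanged.

\begin{lemma}
\label{lem:tree}
For $P=P_{\mathrm{tree}}$ and every $w$, there is a policy $\pi$ with
\[
\|M_\pi\|\ge\tfrac12A^{1/p},\qquad\|T_\pi^{-1}\|\ge\tfrac14\gamma Z_1 .
\]
\end{lemma}

\begin{proof}
At least $S/2$ states are leaves. Thus the set $E$ of pairs $(s,a)$ with $s$ a leaf and $a\ne1$ has at least $(A-1)S/2\ge n/4$ elements. A state $s$ at depth $q\ge1$ satisfies $s\ge A^{q-1}$, so $A^q<n$. All depths are therefore at most $h$.

Let $j=(s_0,a_0)$ have least weight in $E$. Let $\pi$ select $a_0$ at $s_0$, select action $1$ at all other leaves, and follow the path from the root to $s_0$ at the states on that path. Then $M_\pi e_j$ equals $1$ on the $A-1$ pairs of $E$ with state $s_0$, so $\|M_\pi\|^p\ge A-1\ge A/2$. From any pair in $E$, the process reaches $j$ within $h+2$ steps and stays there. Hence $T_\pi^{-1}e_j\ge\gamma^{h+2}/(1-\gamma)$ on $E$. Since $w(E)/w_j\ge n/4$, the second bound follows.
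\end{proof}

\begin{theorem}
\label{thm:minimax}
For all $S\ge1$, $A\ge2$, $\gamma\in(0,1)$ and $p\in(1,\infty)$,
\[
\frac1{1152}\ \le\ \frac{C^*(S,A,\gamma,p)}{\bigl(1+\gamma A^{1/p}\bigr)\sum_{t\ge0}\gamma^t\min\{A^t,SA\}^{1/p}}\ \le\ 9^{1/p}.
\]
The upper bound is achieved by the balanced weights, for any $\mu$.
\end{theorem}

\begin{proof}
The denominator is $(1+r)Z$, so the upper bound is the second part of Theorem~\ref{thm:upper}. Corollary~\ref{cor:cond} and the second part of Lemma~\ref{lem:debruijn} give
\[
18C^*\ge(1+r)Z_0/48 .
\]
The same corollary also gives
\[
18C^*\ge(1+r)Z_1/16,
\]
by the first part of Lemma~\ref{lem:debruijn} if $\gamma\le1/2$, and by Lemma~\ref{lem:tree} if $\gamma>1/2$. Therefore $(1+r)Z\le18(48+16)C^*=1152\,C^*$.
\end{proof}

\begin{corollary}
\label{cor:phase}
Fix $A$, $\gamma$ and $p$, and let $p_c:=\ln A/\ln(1/\gamma)$. As $S\to\infty$,
\[
C^*(S,A,\gamma,p)=
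\begin{cases}
\Theta(1),&p>p_c,\\
\Theta(\ln S),&p=p_c,\\
\Theta\bigl(S^{1/p-1/p_c}\bigr),&p<p_c.
\end{cases}
\]
For $p>p_c$, the balanced weights satisfy, for every $S$ and every $P$,
\[
C(P,w)\le9^{1/p}\,\frac{1+\gamma A^{1/p}}{1-\gamma A^{1/p}}.
\]
\end{corollary}

\begin{proof}
Since $n<A^{h+1}$, we have $Z_1\le r^{h+1}/(1-\gamma)\le rZ_0/(1-\gamma)$. Thus $C^*=\Theta(Z_0)$. The three cases follow from $r=A^{1/p-1/p_c}$ and $S<A^h\le SA$. If $r<1$, then $c_t\le r^t$ gives $Z\le1/(1-r)$.
\end{proof}

Theorem~\ref{thm:minimax} shows that, in the worst case, no weighting rule improves on the balanced weights by more than an absolute factor. We have not optimized this factor. For every fixed $p$, the exponent of $S$ drops from $2/p$ for weights fixed in advance to $\max\{1/p-1/p_c,0\}$.

\subsection{Weights that depend on the reward}

One might hope to do better with weights derived from the soft-optimal policy, which give local contraction~\cite{vk}. The next result shows that such weights cannot improve the worst-case growth in $S$.

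\begin{proposition}
\label{prop:reward}
Let $P=P_{\mathrm{dB}}$ and $\beta:=(1-2^{1/p-1})/4>0$. There is a constant reward with the following property. For every $w$, there is a single feature for which every PSBRM solution satisfies
\[
\|Q_{\theta_p^*}-Q_\lambda^*\|_{p,w}\ge\Bigl(\frac{\beta(1-\gamma)Z_0}{16}-1\Bigr)\min_\theta\|Q_\theta-Q_\lambda^*\|_{p,w},
\]
and the left-hand side is positive whenever the factor in parentheses is positive.
\end{proposition}

\begin{proof}
By scaling, we may assume that $\gamma\lambda\ln A<\beta$. Take $R=(1-\gamma\lambda\ln A)\one$, so that $Q_\lambda^*=c\one$ with $c=1/(1-\gamma)$. Given $w$, take $x$ and $z=T_\pi^{-1}x\ge0$ from the second part of Lemma~\ref{lem:debruijn}, normalized so that $\|x\|=1$. Use the feature $\phi:=z+c\one$.

Let $\delta(\theta)$ be the residual of $\theta\phi$ for $F_0$ with reward $\one$. By~\eqref{eq:softhard}, it differs from the soft residual by less than $\beta$ in norm. Since $z=x+\gamma P\max_az(\cdot,a)$, we have
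\[
\delta(\theta)=(1-\theta)\one-\theta x\quad(\theta\ge0),\qquad\delta(\theta)\ge(1-\theta)\one-\theta x\ge\one\quad(\theta<0).
\]
Hence $\|\delta(\theta)\|\ge1-2\beta$ for all $\theta\le\beta$. On the other hand, $|1-x_i|^p\le1+x_i^p$ gives $\|\delta(1/2)\|\le2^{1/p-1}=1-4\beta$. Thus every PSBRM solution has $\theta_p^*>\beta$, and its error is at least
\[
\beta\|\phi\|-c\ge\beta Z_0/16-c .
\]
The error at $\theta=0$ is $c$, which proves the claim.
\end{proof}

Since $C^*=\Theta(Z_0)$ for fixed $A$, $\gamma$ and $p$, the three rates of Corollary~\ref{cor:phase} remain optimal when the weights may depend on both $P$ and $R$. Our lower bounds do not cover weights that depend on the features.

\section{Algorithm for the balanced weights}

When $P$ is known, $w$ is the unique solution of the linear system~\eqref{eq:balance}. It is computed once and serves all rewards, features and temperatures. When only a simulator is available, Algorithm~\ref{alg:sample} draws a pair from $w$.

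\begin{algorithm}[h]
\caption{Sampling from the Balanced Weights}
\label{alg:sample}
\begin{algorithmic}[1]
\State Draw a state-action pair $i$ from $\mu$
\Loop
    \State Draw $b$ uniformly from $\{0,1,2\}$
    \If{$b=0$}
        \State \Return $i$
    \ElsIf{$b=1$}
        \State Advance $i$ by one step of the uniform policy
    \Else
        \State Draw $t\ge1$ with probability $c_t/(Z-1)$
        \State If $t\le h$, advance $i$ by $t$ steps of the uniform policy; otherwise, redraw $i$ uniformly
    \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The algorithm completes exactly $k$ rounds before returning with probability $\frac13(\frac23)^k$, and each such round applies the kernel $(U+B)/2$. Its output therefore has the law in Definition~\ref{def:balanced}. The expected number of such rounds is $2$, and each uses at most $(1+h)/2$ transitions on average. One sample thus costs at most $2+\log_AS$ simulated transitions in expectation.

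\section{NUMERICAL COMPARISON}

To illustrate the first part of Theorem~\ref{thm:upper}, we evaluate both coefficients for uniform weights at the values $n=12$, $\gamma=0.95$ and $p\in\{2,8,32,80\}$ used in the experiments of~\cite{yll}.

\begin{center}
\begin{tabular}{l|cccc}
 & $p=2$ & $p=8$ & $p=32$ & $p=80$\\ \hline
$\gamma_{p,w}$ & $3.291$ & $1.296$ & $1.027$ & $0.980$\\
Coefficient in~\eqref{eq:old} & none & none & none & $98.9$\\
Coefficient in~\eqref{eq:new} & $286.7$ & $61.8$ & $43.6$ & $40.8$
\end{tabular}
\end{center}

The contraction condition holds only for $p=80$, where the new coefficient is less than half of the earlier one. Theorem~\ref{thm:upper} covers all four exponents. Both coefficients tend to $(1+\gamma)/(1-\gamma)=39$ as $p\to\infty$.

\end{document}
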